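# Removing the Aspect Ratio from Fully-Dynamic Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fully-dynamic clustering in general metric spaces, with or without outliers. The leading algorithms need a bound on the aspect ratio $\Delta$ in advance and slow down as it grows. Independence of $\Delta$ has so far been obtained one problem at a time, by sampling, at the price of a larger approximation ratio or slower queries. We give a deterministic black-box reduction that turns any dynamic $\alpha$-approximation for weighted instances of aspect ratio $n^{O(1)}$ into an $(\alpha+1/n)$-approximation for arbitrary metrics. It covers $k$-center, $k$-median, $k$-means and all other symmetric-norm objectives. Without outliers, or with any constant relative slack in the outlier budget, it multiplies the update time by $O(\log^2 n)$ and adds $O(k\log^3 n)$. A variant also preserves amortized recourse. The consequences, all independent of $\Delta$, include a $(2+\epsilon)$-approximation for $k$-center with $\tilde O(k/\epsilon)$ update time, constant approximations for $k$-median and $k$-means with $\tilde O(k)$ update time and polylogarithmic recourse, and a $(4+\epsilon)$-approximation for $k$-center with $(1+\epsilon)z$ outliers.

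## 1. Introduction

Center-based clustering asks for $k$ centers that minimize a norm of the distances from the points to their nearest centers. The $\ell_\infty$, $\ell_1$ and $\ell_2$ norms give $k$-center, $k$-median and $k$-means. In the versions with outliers, $z$ points may be discarded first. In the fully-dynamic setting, points are inserted and deleted. An algorithm is then judged by its approximation ratio, its update and query times, and its recourse, which is the number of center changes per update.

For $k$-center, Chan et al. (2018) gave a dynamic $(2+\epsilon)$-approximation. Bateni et al. (2023) reduced the update time to $k\cdot\mathrm{polylog}(n,\Delta)$ and showed that $\Omega(k)$ is necessary. For $k$-median and $k$-means, Bhattacharya et al. (2025) obtained constant approximations with update time of the same form and polylogarithmic recourse, and Fan (2026) obtained worst-case bounds. For $k$-center with outliers, or $(k,z)$-center, discarding exactly $z$ points requires $\Omega(z)$ update time (Chan et al., 2024). With $(1+\epsilon)z$ outliers, Chan et al. (2024) achieved ratio $14+\epsilon$ and Biabani et al. (2024) achieved $4+\epsilon$.

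All of these upper bounds depend on $\Delta$, the ratio of the largest to the smallest distance, which is not bounded by any function of the data size. The known way around this is the successive sampling of Mettu & Plaxton (2004). It was made dynamic by Bhattacharya et al. (2023) and developed further by Grilnberger & Skarlatos (2026). Huang et al. (2026) extended it to $(k,z)$-center, obtaining an $O(1)$-approximation with $(1+\epsilon)z$ outliers and $\tilde O(k^2/\epsilon^4)$ update and query time. Throughout, $\tilde O$ hides polylogarithmic factors in $n$ only.

These algorithms cluster a small summary of the data, and the summary itself costs a constant factor. For example, the ratio of Huang et al. is $24(1+\epsilon)$ already in the static case. They ask whether the loss caused by removing $\Delta$ can be reduced, and they propose extending the approach to other objectives.

A static algorithm can estimate the optimum, contract much smaller distances and truncate much larger ones (see, e.g., Draganov et al., 2024). The difficulty in the dynamic setting is that one update can change the optimum by an arbitrary factor. Consider $k/2$ well-separated pairs of points whose internal distances have unrelated magnitudes. Inserting and deleting remote points moves the optimum back and forth through $k/2$ scales, one per update. Restarting an algorithm at each new scale and running one copy per scale both lose a factor of $\Omega(k)$.

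### 1.1. Our Contributions

We show that the aspect ratio can be removed without looking inside the algorithm and with essentially no loss in the ratio.

Fix outlier budgets $z\le z'\le\bar z$. An *$(\alpha,z',\bar z)$-algorithm* discards $\bar z$ points and is $\alpha$-approximate against the optimum with $z'$ outliers, on weighted instances of known aspect ratio (Definition 2.2). Let
$$\mu=\frac{\bar z+1}{z'-z+1}.$$
Then $\mu=1$ without outliers and $\mu=z+1$ for exactly $z$ outliers. If $(1+\epsilon)z$ outliers are allowed, we can take $\mu=O(1/\epsilon)$.

**Theorem 1.1.** *Fix any symmetric-norm objective. Let $\mathcal A$ be an $(\alpha,z',\bar z)$-algorithm with amortized update time $T_u(\Delta)$ and query time $T_q(\Delta)$. Then there is a fully-dynamic algorithm for arbitrary metrics that returns at most $k$ centers $S\subseteq P$ with*
$$\mathrm{cost}_{\bar z}(P,S)\le(\alpha+1/n)\,\mathrm{OPT}_{k,z}(P).$$
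*With $\Delta_0=n^{O(1)}$, its query time is $T_q(\Delta_0)+O(k\log n)$ and its amortized update time is*
$$O\big(\mu\log^2n\cdot T_u(\Delta_0)+\mu^2k\log^3n\big).$$
*If $T_u$ is a worst-case bound, so is this one. For the $k$-center objective, $\mathcal A$ need not support weights, at the cost of a factor $\min\{k,\bar z+1\}$ in the first term.*

**Theorem 1.2.** *Suppose that $\mathcal A$ maintains its solution explicitly with amortized recourse $\rho(\Delta)$. Then, with $\Delta_0=n^{O(\log n)}$, the approximation and amortized update time of Theorem 1.1 can be achieved by an explicit solution with amortized recourse $O\big(\mu\log^2n\cdot(1+\rho(\Delta_0))\big)$.*

Both reductions are deterministic, and the updates they send to copies of $\mathcal A$ do not depend on the answers of those copies. Hence determinism and the adversary model of $\mathcal A$ carry over. For randomized $\mathcal A$, an answer is correct whenever the copy consulted is correct, and the recourse bound holds whenever no copy errs.

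**Theorem 1.3.** *There are randomized fully-dynamic algorithms with the following amortized guarantees in arbitrary metrics, given no bounds on distances.*

1. *For $k$-center: ratio $2+\epsilon$ with update time $\tilde O(k/\epsilon)$ and query time $\tilde O(k/\epsilon)$.*
2. *For $k$-median and $k$-means: ratio $O(1)$ with update time $\tilde O(k)$ and recourse $\tilde O(1)$.*
3. *For $(k,z)$-center with $(1+\epsilon)z$ outliers: ratio $4+\epsilon$ with update time $\tilde O(k^7/\epsilon^4)$ and query time $\tilde O(k)$, or ratio $14+\epsilon$ with update time $\tilde O(k^3/\epsilon^4)$ and query time $\tilde O(k^2/\epsilon^3)$.*

*Table 1.* Comparison with previous algorithms for general metrics. The $(k,z)$-center algorithms discard $(1+\epsilon)z$ points.

| Problem | Ratio | Update time | Remark | Ref |
|---|---|---|---|---|
| $k$-center | $2+\epsilon$ | $\tilde O(k/\epsilon)\log\Delta$ | | Bateni et al. (2023) |
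| | $2+\epsilon$ | $\tilde O(k/\epsilon)$ | | Ours |
| $k$-median, $k$-means | $O(1)$ | $\tilde O(k)$ | query $\tilde O(k^2)$ | Bhattacharya et al. (2023) |
| | $O(1)$ | $k\,\mathrm{polylog}(n,\Delta)$ | recourse $\mathrm{polylog}(n,\Delta)$ | Bhattacharya et al. (2025) |
| | $O(1)$ | $\tilde O(k)$ | recourse $\tilde O(1)$ | Ours |
| $(k,z)$-center | $4+\epsilon$ | $\tilde O(k^6/\epsilon^3)\log\Delta$ | query $O(k)$ | Biabani et al. (2024) |
| | $O(1)$ | $\tilde O(k^2/\epsilon^4)$ | query $\tilde O(k^2/\epsilon^4)$ | Huang et al. (2026) |
| | $14+\epsilon$ | $\tilde O(k^3/\epsilon^4)$ | query $\tilde O(k^2/\epsilon^3)$ | Ours |
| | $4+\epsilon$ | $\tilde O(k^7/\epsilon^4)$ | query $\tilde O(k)$ | Ours |

The reduction maintains $O(\log n)$ layers with geometrically decreasing lifetimes. A layer with lifetime $t$ computes lower and upper bounds on the optimum that survive any $t$ updates. It contracts distances below the lower bound. It also sets aside groups of points that are isolated at the scale of the upper bound, giving each group one center. Only $\tilde O(t)$ weighted points remain, even when $t$ is much smaller than $k$.

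This simplification is accurate unless the optimum comes close to one of the two bounds. We cover each of those two cases by a copy of $\mathcal A$ that runs on the previous layer's instance. Thus a summary is used only at scales where its error is negligible, which is why the ratio is preserved.

Several ingredients have precedents. Periodically rebuilt layers come from the sampling algorithms above, and layers with shrinking slack in the number of centers appear in Bhattacharya et al. (2024). Alternating contraction and removal is the principle behind the offline spanning-tree algorithm of Eppstein (1994) and the static net-and-prune method of Har-Peled & Raichel (2015). Our static subroutine combines the counters of Misra & Gries (1982), merged as in Agarwal et al. (2013), with parametric search (Megiddo, 1983).

## 2. Preliminaries

The input is a set $P$ of distinct points in a metric space with distance $\delta$. It is initially empty, and each update inserts or deletes one point. Arithmetic operations and distance queries between previously inserted points take $O(1)$ time. We are given a number $n$, larger than a sufficiently large constant, that bounds $|P|$, $k$, $\bar z$ and $\alpha\ge1$.

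Fix a monotone, permutation-invariant norm on finitely supported vectors, scaled so that $\|v\|_\infty\le\|v\|\le\|v\|_1$. A point of positive integer weight $w$ counts as $w$ coincident points.

**Definition 2.1.** For a weighted set $Q$, let $\mathrm{cost}_y(Q,C)$ be the norm of $(\delta(p,C))_{p\in Q}$ after its $y$ largest entries are removed. Let $\mathrm{OPT}_{k,y}(Q)$ be the minimum of this cost over $C\subseteq Q$ with $|C|\le k$. Let $R_{k,y}(Q)$ be the least $r$ such that $k$ sets of diameter at most $r$ cover all but $y$ points of $Q$.

The quantity $R_{k,y}$ is monotone under inclusion. Directly from the definitions,
$$R_{k,y}(Q)/2\le \mathrm{OPT}_{k,y}(Q)\le |Q|\,R_{k,y}(Q),\tag{1}$$
$$R_{k,y+t}(Q)\le R_{k,y}(Q')\quad\text{if } |Q\triangle Q'|\le t.\tag{2}$$

**Definition 2.2.** An *$(\alpha,z',\bar z)$-algorithm* is given $k'\le k$ and $\Delta$. It maintains an initially empty set $Q$ under insertions and deletions of weighted points. The total weight is at most $n^3$, and distinct points are at distance in $[1,\Delta]$. A query returns $C\subseteq Q$ with $|C|\le k'$ and $\mathrm{cost}_{\bar z}(Q,C)\le\alpha\,\mathrm{OPT}_{k',z'}(Q)$. Initialization is charged to the first update.

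**Roadmap.** Section 3 presents the reduction, and Section 4 adapts it to preserve recourse. The appendices contain the proofs.

## 3. An Aspect Ratio Independent Reduction for Fully-Dynamic Clustering

### 3.1. The Static Algorithm

The layers need to know the optimum only up to polynomial factors. This can be done deterministically in near-linear time.

**Lemma 3.1.** *Let $A$ be a weighted set with $m\le n$ distinct points. Let $k\ge1$ and $y,s\ge0$ be integers, and put $\kappa=k+\lfloor ky/(s+1)\rfloor$. A deterministic algorithm Coarse-Cover$(A,k,y,s)$ finds, in time $O(m\kappa\log^2n)$, a number $r$ with*
$$r\le R_{k,y}(A)\qquad\text{and}\qquad R_{k,y+s}(A)\le n^3r.$$
*For unit weights, it also returns at most $k$ disjoint sets witnessing the second inequality.*

### 3.2. The Dynamic Algorithm

Let $t_1$ be the smallest power of two larger than $n$, and let $t_0=2t_1$. Put $t_{j+1}=t_j/2$ until reaching $t_{h-1}$, the smallest power of two larger than $\bar z$. Let $\sigma=\lfloor(z'-z)/3\rfloor$, and let $t_h$ be the largest power of two not exceeding $\sigma+1$. Then $h\le\log_2n+3$ and $t_h\le t_{h-1}\le12\mu t_h$. Put $M=n^9$.

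The data structure has layers $0,\dots,e$, where $e\le h$.

- Layer $j$ stores numbers $L_j<\infty$ and $U_j\le\infty$, which stay fixed until it is rebuilt. We write $D_j=3^jn^3L_j$, so $D_j\le n^5L_j$.
- The *final* layer $e$ is the first layer with $U_e\le\theta_eL_e$. In this section $\theta_j=M$. Section 4 uses other thresholds $\theta_j\ge M$.
- Each layer $j<e$ partitions $P$ into *cells*, each of which is *free* or *frozen*. Its cells are unions of cells of layer $j-1$, and every frozen cell of layer $j-1$ is also a frozen cell of layer $j$. Let $F_j$ be its set of frozen cells, let $P_j$ be the union of its free cells, and let $k_j=k-|F_j|$.
- Layer $0$ consists of free singletons and has $L_0=0$ and $U_0=\infty$.

**Handling the Insertion and Deletion:** A cell first frozen by layer $j$ has a representative $g$. An update of a point $p$ *touches* this cell if $\delta(p,g)\le U_j/10$. Every touched frozen cell is *released*, that is, made free in all layers. An inserted point then becomes a free singleton in every partition. A deleted point is removed from its cells, and empty cells are dropped. In particular, a cell never gains points.

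**The Rebuild Procedure:** After update number $\tau$, find the smallest $j\in[1,e]$ with $t_j\mid\tau$, if there is one. Discard the layers from $j$ on and build new ones until a final layer is reached. At time $0$, start from $j=1$. Thus layer $j$ is in use for fewer than $t_j$ updates after its construction. There are three types of layers. Write $t=t_j$.

*Type 1 ($j<h$ and $t\ge k$).* Let $V$ be the set of points that belong to none of the sets returned by Coarse-Cover in earlier layers. Run Coarse-Cover$(V,k,z+t,t)$ to get $r$, and merge each returned set into one free cell. Set $L_j=\max\{L_{j-1},r\}$ and $U_j=\infty$.

*Type 2 ($j<h$ and $t<k$).* Let $A$ contain one point from each free cell of layer $j-1$. Put $u=k_{j-1}-t$ and $v=k_{j-1}+z+t$. Compute the first $v+1$ points $g_1,g_2,\dots$ of a farthest-first traversal of $A$ (Gonzalez, 1985). Let $r_i=\delta(g_i,\{g_1,\dots,g_{i-1}\})$, with $r_i=0$ for $i>|A|$. Set
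$$L_j=\max\{L_{j-1},\min\{r_{v+1},U_{j-1}/20\}\},\qquad U_j=\min\{U_{j-1},\,2r_{u+1}+2D_{j-1}\}.$$
If the layer is not final, proceed as follows.

1. Merge the free cells according to the nearest $g_i$, $i\le v$, to their point in $A$. The point $g_i$ represents the merged cell.
2. Call the cell of $g_i$ *isolated* if $i\le u$ and $\delta(g_i,g_{i'})>U_j/5$ for all other $i'\le v$.
3. Keep the $z'+t$ isolated cells with the fewest points as a *reserve*, or all isolated cells if there are fewer. Freeze the remaining isolated cells.

*Type 3 ($j=h$).* Let $A$ contain one point from each free cell of layer $h-1$, weighted by the size of the cell. Run Coarse-Cover$(A,k_{h-1},z+\sigma,\sigma)$ to get $r$. Set
$$L_h=\max\Big\{L_{h-1},\frac{\min\{r-2D_{h-1},\,U_{h-1}/20\}}{2n}\Big\},\qquad U_h=\min\{U_{h-1},\,n^3r+2D_{h-1}\}.$$

**Invariant 3.2.** *Layer $h$ is final whenever it is built. After every update, each layer $1\le j\le e$ satisfies:*

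- *(I1) $L_j\le R_{k,z}(P)$ and $R_{k,z'}(P)\le U_j$. Moreover, $L_{j-1}\le L_j\le U_{j-1}$ and $U_j\le U_{j-1}$.*

*Each layer $j<e$ also satisfies:*

- *(I2) Every cell has diameter at most $D_j$.*
- *(I3) Every frozen cell is at distance more than $U_j/20$ from the rest of $P$.*
- *(I4) If $y\le z'$ and $\mathrm{OPT}_{k,y}(P)\le U_j/20$, then $\mathrm{OPT}_{k_j,y}(P_j)\le\mathrm{OPT}_{k,y}(P)$.*
- *(I5) There are $O(ht_j)$ free cells, and $\min\{k,t_j\}\le k_j=O(ht_j)$. An update releases at most $h$ cells.*

**Running the Base Algorithm:** Fix a parameter $\Lambda$. When layer $i\ge1$ is built, it opens one *window* for each finite *scale* $x\in\{L_i,U_i\}$. The window stays open until the layer is discarded.

For $x>0$, put $\lambda=x/\Lambda$ and $H=x\Lambda$. The window is a copy of $\mathcal A$ on the following items.

- Each free cell of layer $i-1$ has a *site*. This is a point taken from the cell when the cell enters the window, weighted by the current size of the cell. Distinct sites $p,q$ are at distance $\min\{H,\max\{\lambda,\delta(p,q)\}\}$.
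- Initially there are $\min\{|F_{i-1}|,ht_i\}$ *dummies*, each of weight $\bar z+1$ and at distance $H$ from every other item.

These distances form a metric of aspect ratio at most $\Lambda^2$. The copy may use $k_{i-1}$ centers plus one per dummy. When a cell of $F_{i-1}$ is released, we insert its site and delete a dummy, so the allowed number of centers stays constant. By (I5), the dummies do not run out. A weight is changed by a deletion followed by an insertion.

The window *selects* the cells of $F_{i-1}$ and the free cells whose sites are centers of $\mathcal A$. A window of scale $0$ does not run $\mathcal A$. It selects $F_{i-1}$ and as many free cells as possible, up to $k_{i-1}$, and it changes this choice only when forced.

**Lemma 3.3.** *Consider a window of layer $i$ with positive scale, and let*
$$E=\alpha\,\mathrm{OPT}_{k,z'}(P)+n^2(\lambda+4D_{i-1}).$$
*If $E<\min\{H,U_{i-1}/20\}$, then the window selects at most $k$ cells, and every $S\subseteq P$ that meets all selected cells has $\mathrm{cost}_{\bar z}(P,S)\le E$.*

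**Answering a Query:** From now on, write $L=L_e$ and $U=U_e$. For Theorem 1.1 we take $\Lambda=M^3$. If $L=0$, use the window of scale $0$ of layer $e$. Otherwise, let $i$ be the first layer with $ML_i>L$ or $U_i<M^2L$. Use its window of scale $L_i$ if $ML_i>L$, and its window of scale $U_i$ if not. Return one point from each selected cell.

**Lemma 3.4.** *The layers take $O(\mu^2k\log^3n)$ amortized time per update, and the copies of $\mathcal A$ receive $O(\mu\log^2n)$ amortized updates per update.*

## 4. Preserving the Recourse

The query rule above may alternate between two windows that choose very different centers. To prevent this, we widen the windows so that short-lived layers can keep using the windows of long-lived ones. Put
$$\theta_j=M^{2(h-j)+1},\qquad \Lambda=M^{3h+1}.$$

Call layer $j\ge1$ a *rise* if $L_j\ge ML_{j-1}$, and a *drop* if $MU_j\le U_{j-1}$, where $M\cdot\infty=\infty$. Layer $1$ is both. Let $a$ be the last rise and $b$ the last drop.

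**Lemma 4.1.** *Either $a=e$ or $b=e$.*

If $b=e$, the *active* window is the window of layer $a$ with scale $L_a$. Otherwise it is the window of layer $b$ with scale $U_b$.

After each update, we consider the cells of layer $a-1$ that contain a cell selected by the active window. From each of them we output its *most recent* point, meaning the point that last appeared in an output. Ties, including ties between points that never appeared, are broken arbitrarily. Appendix C shows that a rebuild starting at layer $j$ then changes only $O(ht_{j-1})$ centers, apart from changes that can be charged to $\mathcal A$ or to the creation of cells.

## 5. Conclusions and Discussions

**Conclusions.** For symmetric-norm clustering in general metrics, it suffices to design dynamic algorithms for weighted instances of polynomial aspect ratio, or quasi-polynomial aspect ratio if recourse matters. In particular, removing $\Delta$ need not cost a constant factor in the approximation ratio, which answers the question of Huang et al. (2026).

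**Discussion of Limitations.** For objectives other than $k$-center, the base algorithm must support weights. Our $(k,z)$-center algorithms improve on the ratio of Huang et al., but their update time has a higher power of $k$. With exactly $z$ outliers, the overhead is polynomial in $z$. The recourse bound is amortized. Finally, the additive $\tilde O(k)$ term is harmless in general metrics, but geometric algorithms with update time sublinear in $k$ would need a different reduction.

# Technical Appendices

## A. The Static Algorithm

We prove Lemma 3.1 by giving a test for a fixed $r$ and then searching over $r$.

### A.1. Testing a Radius

A *bundle* is a collection of unit points together with a location. Only its location and weight need to be stored. Initially, each weighted point is a bundle.

While there are more than $\kappa$ bundles, Test$(r)$ performs rounds $i=0,1,\dots$. Round $i$ splits the bundles into as few groups of size at most $2\kappa$ as possible and processes each group as follows.

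1. Start with $I=\emptyset$. As long as possible, add to $I$ a bundle whose location is more than $3^ir$ from all locations in $I$.
2. Whenever $|I|=\kappa+1$ during this process, let $w$ be the smallest weight in $I$. Discard $w$ points from each member of $I$, and delete the empty bundles.
3. When nothing can be added, merge each remaining bundle into a member of $I$ within distance $3^ir$, keeping that member's location.

Suppose there were $q$ rounds. In a last stage, connect bundles whose locations are within $3^qr$, keep the $k$ heaviest connected components, and discard the others. The test *accepts* if at most $y+s$ points were discarded in total.

Each group leaves at most $\kappa$ bundles, so the number of groups halves in each round, rounding up. Hence $q\le\lceil\log_2m\rceil$. A bundle enters and leaves $I$ at most once per round. By maintaining, for each bundle, the number of nearby members of $I$, we process a group in time quadratic in its size. The test therefore takes $O(m\kappa)$ time.

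At the start of round $i$, each point is within $(3^i-1)r/2$ of its location. This has two consequences. First, a kept component has diameter at most $m3^qr\le n^3r$, so acceptance implies $R_{k,y+s}(A)\le n^3r$. Second, points in different members of $I$ during step 2 are more than $r$ apart, and so are points in different components.

We claim that the test accepts if $R_{k,y}(A)\le r$. Fix $k$ sets witnessing this inequality, and call their points inliers and all other points outliers. Step 2 discards batches of $\kappa+1$ points that are pairwise more than $r$ apart. Each batch contains at most $k$ inliers and at least $\kappa+1-k$ outliers. The number of inliers lost in step 2 is therefore at most
$$\frac{ky}{\kappa+1-k}<s+1.$$
The surviving inliers lie in at most $k$ components, so the kept components contain at least as many points as there are surviving inliers. Hence at most $y+s$ points are discarded.

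### A.2. Finding the Radius

If Test$(0)$ accepts, return $0$. Otherwise, maintain $r^-<r^+$ such that Test$(r^-)$ rejects and Test$(r^+)$ accepts. Initially $r^-=0$, and $r^+$ is twice the largest distance from a fixed point of $A$.

Suppose that the stages before stage $i$ behave identically for all $r\in[r^-,r^+)$. Stage $i$ depends on $r$ only through $O(m\kappa)$ known comparisons of the form $\delta(p,p')/3^i\le r$. Sort those left-hand sides that lie strictly between $r^-$ and $r^+$, and add the two endpoints. A binary search with $O(\log n)$ tests finds two consecutive values such that the smaller is rejected and the larger is accepted. Take them as the new $r^-$ and $r^+$. Now stage $i$ also behaves identically on $[r^-,r^+)$.

After the last stage, the test rejects every $r\in[r^-,r^+)$. By the claim, $R_{k,y}(A)\ge r^+$. We return $r^+$ and the components kept by Test$(r^+)$. The total time is $O(m\kappa\log^2n)$. $\square$

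## B. The Dynamic Algorithm

### B.1. Proof of Invariant 3.2

We use induction on $j$. Layer $0$ satisfies (I2)–(I5) trivially. The inequalities between consecutive layers in (I1) follow from the formulas and from $L_{j-1}<U_{j-1}$, which holds because layer $j-1$ is not final. The bounds inherited from layer $j-1$ remain valid, so in (I1) we check only the new terms. Let $t=t_j$, and let $P^0$ be the point set at the time layer $j$ is built.

**Type 1.** By Lemma 3.1 and (2),
$$r\le R_{k,z+t}(V)\le R_{k,z+t}(P^0)\le R_{k,z}(P).$$
The new cells have diameter at most $n^3r\le D_j$. No cell is frozen, so (I3) and (I4) are trivial. There are at most $jk\le ht$ merged cells. The other cells are singletons. There are at most $z+2t$ of them initially and at most $4t$ later. This proves (I5).

**Type 2, the bounds.** By (I5) for layer $j-1$, we have $k_{j-1}>t$, so $u\ge1$. Recall that $g_1,\dots,g_i$ are pairwise at least $r_i$ apart and cover $A$ within distance $r_{i+1}$.

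Group the free cells by their nearest point among $g_1,\dots,g_u$, and add the cells of $F_{j-1}$. This covers $P^0$ by $k-t$ sets of diameter at most $2r_{u+1}+2D_{j-1}$. Each inserted point can take a set of its own, so the upper bound remains valid.

For the lower bound, assume $r_{v+1}>0$. Take $g_1,\dots,g_{v+1}$ and one point from each cell of $F_{j-1}$. By (I3), these $k+z+t+1$ points are pairwise at least $\min\{r_{v+1},U_{j-1}/20\}$ apart. At least $k+z+1$ of them survive the updates, which proves (I1).

**Type 2, the cells.** Suppose that the layer is not final, so $U_j>ML_j$. Then $D_j\le U_j/100$, and the definitions of $U_j$ and $L_j$ give
$$r_{u+1}\ge0.49\,U_j,\qquad r_{v+1}\le L_j.$$
A merged cell has diameter at most $2L_j+2D_{j-1}\le D_j$, which is (I2).

Each $g_{i'}$ with $u<i'\le v$ is within $U_j/5$ of at most one of $g_1,\dots,g_u$. Hence at most $v-u=z+2t$ of the first $u$ cells are not isolated. Since $z\le z'<t$, the layer starts with at most $2(z+2t)+z'+t\le8t$ free cells, and with $t\le k_j\le6t$.

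We use the word "touch" for reserve cells as well. Representatives of isolated cells are more than $U_j/5$ apart, so an update touches at most one isolated cell of each layer. It therefore releases at most $h$ cells in total, and (I5) follows.

Deleting a point of an isolated cell touches that cell. So an untouched isolated cell is unchanged, and its distance is

- more than $U_j/5-2D_j$ from the other merged cells;
- more than $U_{j-1}/20$ from the points that were in cells of $F_{j-1}$ at construction time;
- more than $U_j/10-D_j$ from the points inserted since then.

It is therefore more than $U_j/20$ from the rest of $P$. Together with (I3) for layer $j-1$, this proves (I3).

For (I4), suppose that $y\le z'$ and $\mathrm{OPT}_{k,y}(P)\le U_j/20$. By induction, $P_{j-1}$ has a solution with at most $k_{j-1}$ centers, at most $y$ outliers, and cost at most $\mathrm{OPT}_{k,y}(P)$. Every point it serves is within $U_j/20$ of a center. Hence the centers in an untouched isolated cell serve only that cell, and such a cell without a center consists of outliers.

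Let $G=F_j\setminus F_{j-1}$. We may assume $G\ne\emptyset$. Then the reserve was full, and at least $z'$ reserve cells are untouched. At most $y\le z'$ untouched isolated cells lack a center. So each cell of $G$ without a center can be paired with its own untouched reserve cell that has one.

Remove the cells of $G$ together with their centers. Close the centers in the paired reserve cells, and declare the points of those cells outliers. This saves at least $|G|$ centers. The number of outliers does not grow, because each reserve cell is no larger than its partner. Every point that is still served keeps its center. This proves (I4).

**Type 3.** Write $D=D_{h-1}$. Moving the points of $A$ back to their true positions and adding the frozen cells gives $R_{k,z+2\sigma}(P^0)\le n^3r+2D$. At most $\sigma$ updates follow and $z+3\sigma\le z'$, so (2) gives the upper bound.

For the lower bound, let $y=z+\sigma$ and $R=R_{k,y}(P^0)$. By (2), $R\le R_{k,z}(P)$. If $nR>U_{h-1}/20$, we are done. Otherwise (1) and (I4), applied at construction time, give
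$$r-2D\le R_{k_{h-1},y}(P_{h-1})\le2\,\mathrm{OPT}_{k_{h-1},y}(P_{h-1})\le2\,\mathrm{OPT}_{k,y}(P^0)\le2nR.$$

It remains to show that the layer is final. If the minimum in the definition of $L_h$ equals $U_{h-1}/20$, then $U_h\le40nL_h$. Otherwise $r\le2nL_h+2D$, and so $U_h\le(2n^4+2n^8+2n^5)L_h$. In both cases $U_h\le ML_h$. $\square$

### B.2. The Approximation Analysis

*Proof of Lemma 3.3.* Write $D=D_{i-1}$ and $\mathrm{OPT}=\mathrm{OPT}_{k,z'}(P)$. Since $\mathrm{OPT}\le E<U_{i-1}/20$, (I4) gives a solution for $P_{i-1}$ with $k_{i-1}$ centers, $z'$ outliers and cost at most $\mathrm{OPT}$. Move its points and centers to their sites, and open every dummy. Each distance grows by at most $\lambda+2D$, so the optimum in the window is at most $\mathrm{OPT}+n(\lambda+2D)$. The solution of $\mathcal A$ therefore costs at most
$$\alpha\,\mathrm{OPT}+n^2(\lambda+2D)<H.$$

A dummy is too heavy to be discarded entirely. So every dummy is a center, and it serves no other item. At most $k_{i-1}$ sites are centers, and at most $k$ cells are selected.

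A window distance smaller than $H$ is at least the true distance. Replacing sites by the actual points, and centers by points of $S$, therefore increases each distance by at most $2D$. Points of frozen cells are within $D$ of $S$. The cost grows by at most $2nD$, so it is at most $E$. $\square$

Suppose $L>0$. Call a window of layer $i$ *suitable* if
$$ML_{i-1}\le L,\qquad MU\le U_{i-1},\qquad M\lambda\le L,\qquad H\ge M\max\{L,U\}.$$
For such a window, $D_{i-1}\le n^5L/M$. By (1) and (I1),
$$E\le\alpha\,\mathrm{OPT}_{k,z'}(P)+5L/n^2\le n^2U+5L/n^2.$$
Since $L\le U_{e-1}\le U_{i-1}$, this is less than $\min\{H,U_{i-1}/20\}$. Lemma 3.3 shows that one point per selected cell gives at most $k$ centers $S$ with
$$\mathrm{cost}_{\bar z}(P,S)\le\alpha\,\mathrm{OPT}_{k,z'}(P)+5L/n^2.\tag{3}$$

If $L=0$, then $U=0$. In that case $|P|\le k+z'$ and all cells are singletons. The window of scale $0$ of layer $e$ selects $\min\{k,|P|\}$ points, so the cost is $0$ and (3) holds again. Because $L\le2\,\mathrm{OPT}_{k,z}(P)$, inequality (3) implies the ratio $\alpha+1/n$.

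It remains to check that the query rule uses a suitable window when $L>0$. The index $i$ exists because $ML_e>L$. By its minimality, $ML_{i-1}\le L$ and $U_{i-1}\ge M^2L\ge MU$. If the scale is $x=L_i$, then $L/M<x\le L$. If it is $x=U_i$, then $i<e$, and so $L\le x<M^2L$. With $\Lambda=M^3$, both cases give $M\lambda\le L$ and $H\ge M^2L\ge M\max\{L,U\}$. The windows have aspect ratio at most $\Delta_0=n^{54}$.

### B.3. Update Time Analysis

*Proof of Lemma 3.4.* Store the cells as a forest, with sizes. The children of a cell are the cells of the previous layer that it contains. A frozen cell is not copied into later layers until it is released. Building layer $j$ therefore reads only the free cells of layer $j-1$, and a point of any cell can be found in $O(h)$ time.

Apart from rebuilding, an update checks at most $k$ frozen cells and changes $O(h^2)$ nodes. The construction costs are as follows.

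- Type 1 has $|V|=O(t_j)$ and $\kappa\le3k$, so it takes $O(t_jk\log^2n)$ time.
- Type 2 runs $O(k)$ traversal steps on $O(ht_j)$ points, so it takes $O(ht_j(k+h))$ time.
- Type 3 has $m=O(h\mu t_h)$ and $\kappa=O(\mu k)$, so it takes $O(t_h\mu^2k\log^3n)$ time.

Layer $j$ is built at most once in every $t_j$ updates, which gives the first bound.

Opening a window of layer $i$ takes $O(ht_{i-1})$ insertions. Each later update causes $O(h)$ changes in it. The amortized number of updates to copies of $\mathcal A$ is therefore
$$O\Big(\sum_{i=1}^h h\,t_{i-1}/t_i\Big)=O(h^2+h\mu)=O(\mu\log^2n).\tag{4}$$
$\square$

**Unweighted base algorithms.** For the $\ell_\infty$ norm, capping all weights at $\bar z+1$ does not change $\mathrm{cost}_y$ for any $y\le\bar z$. Replace an item of weight $w$ by $\min\{w,\bar z+1\}$ points at mutual distance $\lambda$. The bound on the window's optimum in Lemma 3.3 still holds, and a solution on these points gives a solution on the items of no larger cost.

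This multiplies (4) by at most $\bar z+1$. If $\bar z\ge k$, then layers $1,\dots,h-1$ all have type 1, and nothing is frozen. A window of layer $i$ then starts with at most $hk(\bar z+1)+4t_{i-1}=O(hkt_{i-1})$ points, and each update changes at most one of them. So the factor is also $O(k)$.

**Worst-case bounds.** We rebuild in the background (Overmars, 1983). The proofs above need only two timing properties. A layer is used for fewer than $t_j$ updates after the moment from which it was built, and its parent layer is maintained throughout that time.

If $t_j\le2$, build layer $j$ from scratch at each update. Otherwise, divide time into aligned periods of length $t_j/2$ and use a separate copy of layer $j$ for each period. Its parent is the copy of layer $j-1$ whose period contains this one.

Start the copy $t_j/2$ updates before its period. It reads a snapshot of the parent's free cells, with the size and one point of each, which we keep in a persistent search tree. Later changes to the parent are logged. During the next $t_j/4$ updates, the copy performs the construction, opens its windows and replays the log. It is then up to date. This happens before any of its children starts, because $t_{j+1}\le t_j/2$ whenever $t_j>1$. Copies for the first period are built at time $0$ from the empty set.

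At most two copies of each layer exist at a time, and their work is spread evenly over the updates. The bounds of Lemma 3.4 thus hold for every update. This completes the proof of Theorem 1.1. $\square$

### B.4. Proof of Theorem 1.3

We use the following published algorithms, each run with size bound $n^3$. The success probabilities and adversary models are inherited from them.

1. Bateni et al. (2023, Theorem 1) maintain a $(2+\epsilon)$-approximation for $k$-center in expected amortized time $O(\epsilon^{-1}\log\Delta\log n\,(k+\log n))$. Apply Theorem 1.1 with $z=z'=\bar z=0$. Weights are not needed.
2. Bhattacharya et al. (2025, Theorem 1.1 and the remarks following it) maintain $O(1)$-approximations for weighted $k$-median and $k$-means. With high probability, the amortized update time is $k\,\mathrm{polylog}(n,\Delta)$ and the amortized recourse is $\mathrm{polylog}(n,\Delta)$. Apply Theorem 1.2, where $\log\Delta_0=O(\log^2n)$. A union bound over the copies covers any update sequence of polynomial length.
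3. Biabani et al. (2024) achieve ratio $4+\epsilon$ with update time $O(\epsilon^{-3}k^6\log k\log\Delta)$ and query time $O(k)$. Chan et al. (2024) achieve ratio $14+\epsilon$ with update time $O(\epsilon^{-3}k^2\log\Delta)$ and query time $O(\epsilon^{-3}k^2\log^2k\log\log\Delta)$. Both exceed the outlier budget by a factor of $1+\epsilon$. We quote these bounds as tabulated by Huang et al. (2026). Run either algorithm with parameter $\epsilon/3$ and budget $z'=z+\lfloor\epsilon z/3\rfloor$. Then $\bar z=\lfloor(1+\epsilon/3)z'\rfloor\le(1+\epsilon)z$ and $\mu=O(1/\epsilon)$. Apply the unweighted case of Theorem 1.1.

The additive $1/n$ is absorbed by rescaling $\epsilon$ and taking $n\ge2/\epsilon$. $\square$

## C. Preserving the Recourse

### C.1. Approximation and Update Time

*Proof of Lemma 4.1.* If layer $e$ were neither a rise nor a drop, then $e\ge2$ and
$$U_{e-1}<MU_e\le M\theta_eL_e<M^2\theta_eL_{e-1}=\theta_{e-1}L_{e-1}.$$
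So layer $e-1$ would be final, a contradiction. $\square$

If $L=0$, then $a=b=e$ and the active window has scale $0$. Suppose $L>0$. The active window belongs to layer $i=\min\{a,b\}$, and
$$ML_{i-1}\le L_a\le L,\qquad MU\le MU_b\le U_{i-1}.$$
No rise follows $a$ and no drop follows $b$. Hence its scale is either $L_a\in[L/M^h,L]$ or $U_b\in[L,M^hU]$. Since $U\le M^{2h}L$ and $\Lambda=M^{3h+1}$, the window is suitable.

Moving each center within its cell of layer $a-1$ adds at most $nD_{a-1}\le L/n^3$ to (3). The output $S$ therefore satisfies
$$\mathrm{cost}_{\bar z}(P,S)\le\alpha\,\mathrm{OPT}_{k,z'}(P)+6L/n^2\le(\alpha+1/n)\,\mathrm{OPT}_{k,z}(P).\tag{5}$$

Each cell keeps its children in a heap, ordered by the last time one of their points was output. Computing the output and refreshing the heaps then takes $O(k\log^2n)$ time per update. The windows have aspect ratio $\Lambda^2=n^{O(\log n)}$.

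### C.2. Recourse Analysis

It suffices to count the points that enter the output. Let $\chi_\tau$ be the number of cells that enter or leave the selection of a window during update $\tau$, summed over the windows that stay open. Such a change is caused by a center change of $\mathcal A$ or by a change in the window's cells. By (4), the amortized value of $\chi_\tau$ is $O(\mu\log^2n\cdot(1+\rho(\Delta_0)))$.

Let $S^-$ and $S^+$ be the outputs before and after update $\tau$. If nothing is rebuilt, then $a$ and the active window do not change. A cell of layer $a-1$ that is used at both times keeps its output point, unless that point is deleted. Hence $|S^+\setminus S^-|\le\chi_\tau+1$.

Now suppose that the rebuild starts at layer $j$. Let $G$ be the set $F_{j-1}$ after the update. Its cells were also frozen before the update and have not changed. Classify each of the two times, before and after the update, as

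- *low* if $a<j$;
- *high* if $b<j$;
- *deep* otherwise.

By Lemma 4.1, these cases are exclusive. At a time that is not low, each cell of $G$ is a cell of layer $a-1$.

**Both times are high.** The active window is the same at both times, because $b$ is the last drop before layer $j$. At most $\chi_\tau$ points enter the output inside the cells of $G$. Outside these cells, $S^+$ has at most one point per free cell of layer $j-1$. Hence $|S^+\setminus S^-|=O(ht_{j-1}+\chi_\tau)$.

**Some time is not high.** We first show that both outputs meet almost all cells of $G$.

**Claim C.1.** *Each of $S^-$ and $S^+$ meets all but at most $\bar z+\chi_\tau$ cells of $G$.*

*Proof.* We may assume $G\neq\emptyset$, so $U_{j-1}$ is finite. By (I3), a solution with $\mathrm{cost}_{\bar z}<U_{j-1}/20$ discards every cell of $G$ that it does not meet. It therefore misses at most $\bar z$ of them.

At a time that is not high, $b\ge j$, so $MU\le U_{j-1}$. Also $L\le U_{j-1}$. By (5), the output costs at most $n^2U+6L/n^2<U_{j-1}/20$. This proves the claim for that time.

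Suppose that the other time is high. Let $W$ be its active window, which belongs to a layer $b<j$ and has scale $U_b$. This window is open at both times, and we apply Lemma 3.3 to it at the time that is *not* high.

No drop lies strictly between $b$ and $j$, so $\lambda=U_b/\Lambda\le U_{j-1}/M$. Layer $j-1$ is not final, so $D_{b-1}\le n^5U_{j-1}/M$. Finally, $\mathrm{OPT}_{k,z'}(P)\le nU_{j-1}/M$. Therefore
$$E\le(2n^2+4n^7)\,U_{j-1}/M<U_{j-1}/20\le\min\{H,U_{b-1}/20\}.$$
So at this time, all but $\bar z$ cells of $G$ contain a cell selected by $W$. At the high time, the selection of $W$ differs by at most $\chi_\tau$ cells, and the output meets every cell of $G$ that contains a selected cell. $\square$

Call a cell of $G$ *regular* if it contains exactly one point of $S^+$ and at least one point of $S^-$. Put $w=\bar z+\chi_\tau$. By Claim C.1 and $|S^+|\le k$, at least $2(|G|-w)-k$ cells of $G$ contain exactly one point of $S^+$. All but $w$ of these are regular. The number of points of $S^+$ outside regular cells is therefore at most
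$$2(k-|G|)+3w=O(ht_{j-1}+\chi_\tau),$$
by (I5) and $\bar z<t_{j-1}$.

It remains to handle a regular cell $c$. Let $l<j$ be the layer that first froze it, and let $a$ be the last rise after the update. If $l\le a-1$, then $c$ is a cell of layer $a-1$. Its most recent point lies in $S^-$, so no new point enters the output in $c$.

Otherwise $a\le l<j$. Let $W$ be the window of layer $a$ with scale $L_a$. It has been open ever since $c$ was frozen, and layers $0,\dots,l$ have not been rebuilt since then. At each time in this interval, one of two situations holds:

- the last rise is $a$, and then $W$ is active by Lemma 4.1; or
- the last rise comes after $l$, and then the output can use only the most recent point of $c$.

Time $\tau$ is of the first kind. Let $\tau'$ be the previous time of the first kind since $c$ was frozen. There are three cases.

1. There is no such $\tau'$. We charge the point of $S^+\cap c$ to the creation of $c$.
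2. The selection of $W$ inside $c$ changed during $(\tau',\tau]$. We charge the point to one such change.
3. The selection did not change. Then at time $\tau'$ the output had exactly one point $p$ in $c$, and $p$ lies in the one cell that $W$ selects inside $c$. Every output between $\tau'$ and $\tau$ either missed $c$ or used $p$. Hence $p$ is still the most recent point of $c$, and $S^-\cap c=S^+\cap c=\{p\}$. No new point enters the output.

Each frozen cell is charged for its creation at most once, and building layer $l$ creates $O(ht_{l-1})$ frozen cells. Each change of a selection is also charged at most once. Indeed, the cells frozen at any one time are disjoint, and for a fixed $c$ the intervals $(\tau',\tau]$ are disjoint.

Over $N$ updates, the number of points entering the output is therefore
$$O\Big(N+\sum_\tau\chi_\tau+\sum_{j=1}^h\frac{N}{t_j}\,ht_{j-1}\Big)=O\big(N\mu\log^2n\cdot(1+\rho(\Delta_0))\big).$$
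This proves Theorem 1.2. $\square$
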